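# An Elementary Accuracy Proof for Change Point Estimation with Estimated Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the (α, β)-accuracy theorem of Wu, Gundimeda, Mou and Quinn (2024), which bounds the error of a change point estimate computed from approximate pre- and post-change models. We prove it, with its stated constants, from one symmetry observation and two linear bounds on the exponential function. The proof takes a few lines and uses no martingales and no quoted concentration inequality. One further convexity step covers Markov time series, for which the theorem was stated but not proved.

## 1 INTRODUCTION

Many methods for segmenting a time series fit a model on each side of a suspected change and then choose the split with the largest likelihood. Wu et al. (2024, Theorem 1, restated as Theorem 3) justify this step with an error bound that does not depend on the length of the series.

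A proof faces three obstacles. 1. All distant splits must be excluded at once, and a union bound over them loses an unbounded factor when the change is weak. 2. The fitted models are not the true ones, so their likelihood ratio need not have mean one. 3. To the left of the change the relevant sums run backward in time, whereas a Markov model describes each observation given its past.

**Our Contribution:** The estimate can overshoot by $m$ or more only if a certain random walk is nonnegative at some time $j\ge m$. By symmetry, the first $m$ steps of the walk have nonnegative mean on that event. The whole problem then reduces to one computation at the fixed time $m$.

The resulting proof has three properties. **(A) Elementary:** The only analytic facts used are that the exponential lies above a tangent and below a chord. **(B) Full strength:** At the original radius $\alpha$, the failure probability for independent data is at most $3\beta/16$. **(C) Extends to dependence:** The same lemma gives the theorem for Markov data.

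### 1.1 Related Work

The proof of Wu et al. (2024) adapts Theorem 5 of Cummings et al. (2018). It cuts the candidates into dyadic blocks, applies the inequalities of Ottaviani and Hoeffding to each block, and sums a series. It assumes independence.

The closest recent work is Yadav et al. (2026, Section 3), on independent data with exactly known models. They obtain one bound from maximal Azuma–Hoeffding inequalities and a sharper one from exponential martingales. The shortest route we know from existing work to the present theorem adapts the latter argument. It bounds one step by Hoeffding's lemma, builds a supermartingale, and applies Ville's inequality (see Howard et al., 2020). Table 1 compares the three proofs.

Table 1: Ingredients of the proofs.

| | Dyadic proof | Martingale proof | This paper |
|---|---|---|---|
| All distant splits | Blocks, Ottaviani's inequality, a series | Supermartingale, Ville's inequality (optional stopping) | Symmetry, $1+x\le e^x$ |
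| Exponential rate | Hoeffding's inequality | Hoeffding's lemma | One chord |
| Markov data | Not covered | Applies directly only to the right of the change | Both sides |

Our tools have classical sources. The inequality in Lemma 1 is known. Ramdas and Manole (2023, Theorems 3.4 and 5.1) derive its sub-Gaussian form from reverse submartingales, and that argument also rests on exchangeability and a last crossing time. We keep only its first-moment consequence, which for $m=1$ is a case of Hopf's maximal ergodic lemma (Garsia, 1965). Bounding the exponential by a chord is the first step in Hoeffding (1963), and here none of the subsequent calculus is needed. The comparison of dependent variables with coin tosses, at the cost of a constant factor, follows Bentkus (2004). What we contribute is the shortened argument and its use on both sides of a change in a Markov series.

## 2 PROBLEM FORMULATION

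We follow the notation of Theorem 3 of Wu et al. (2024). The observations are $Y_1,\dots,Y_T$. They follow the model $Q_0$ for $t<k^*$ and the model $Q_1$ for $t\ge k^*$. The estimated models $P_0,P_1$ are fixed, as in the original proof. Put

$$z=\log\frac{P_0}{P_1},\qquad \ell(k)=\sum_{t=1}^{k-1}z(Y_t).$$

Up to a term free of $k$, $\ell(k)$ is the fitted log-likelihood of a change at $k$. The estimator $\hat k$ maximizes $\ell$ over a set of candidates containing $k^*$, with ties broken arbitrarily.

The two constants of the theorem are

$$A=\sup z-\inf z,\tag{1}$$

$$\begin{aligned}C&=\min\{D_{KL}(Q_0\|P_1)-D_{KL}(Q_0\|P_0),\ D_{KL}(Q_1\|P_0)-D_{KL}(Q_1\|P_1)\}\\&=\min\{\mathrm E_{Q_0}z,\ -\mathrm E_{Q_1}z\}.\end{aligned}\tag{2}$$

As the original proof requires, we assume $A<\infty$ and $C>0$. Definition (1) is the one that proof uses. The formulas for $A$ displayed in the original statements contain misprints (see Example 1).

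We write $\mathrm E[X;B]$ for $\mathrm E[X\mathbf 1_B]$.

## 3 ACCURACY FOR INDEPENDENT DATA

We begin with the setting in which Wu et al. (2024) prove their theorem.

**Theorem 1.** *((α, β)-accuracy) Let the $Y_t$ be independent. For every $\beta>0$,*

$$\Pr[|\hat k-k^*|>\alpha]<\beta,\qquad\text{where }\ \alpha=\frac{2A^2}{C^2}\log\frac{32}{3\beta}.$$

*Proof.* Read outward from $k^*$ in either direction, $\ell(k)-\ell(k^*)$ is a random walk with negative drift. We apply the symmetry argument once to each walk. The complete proof is in Section 6.1. □

## 4 ACCURACY FOR MARKOV DATA

The main text of Wu et al. (2024) lets all four models depend on the history $h=Y_{t-p:t-1}$. Then $z(Y_t)$ stands for $\log[P_0(Y_t|h)/P_1(Y_t|h)]$, and (1) ranges over observations and histories.

The divergences in (2) now depend on $h$, and the original statement does not specify how to treat this. We take $C$ to be the infimum of (2) over $h$, which agrees with (2) for independent data. Averaging over stationary histories instead would make the statement false (see Example 2).

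**Theorem 2.** *(Markov accuracy) With these definitions, the conclusion of Theorem 1 holds for Markov time series of any order $p$ and any initial history.*

*Proof.* Convexity lets us replace the increments of $\ell$ by independent signs, to which the earlier argument applies. The complete proof is in Section 6.2. □

## 5 CONCLUSION

The accuracy theorem follows from the symmetry of a sum in its terms, together with a tangent and a chord of the exponential. One more chord removes independence. Wu et al. (2024) also prove a consistency result for their greedy pruning score. That result is a separate application of the law of large numbers, and we have not revisited it.

## 6 DEFERRED PROOFS

### 6.1 Proof of Theorem 1

#### 6.1.1 Technical Lemma

**Lemma 1.** *Let $V_1,\dots,V_n$ be bounded and i.i.d., and let $S_j=V_1+\dots+V_j$. For $1\le m\le n$ and $\lambda\ge0$,*

$$\Pr[S_j\ge0\text{ for some }j\ge m]\le(\mathrm E\,e^{\lambda V_1})^m.$$

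*Proof.* Let $J$ be the last index with $S_J\ge0$, where $S_0=0$. The event $\{J=j\}$ depends only on $S_j,\dots,S_n$, so permuting $V_1,\dots,V_j$ leaves it unchanged. Hence $\mathrm E[V_i;J=j]$ is the same for all $i\le j$, and for $j\ge m$,

$$\mathrm E[S_m;J=j]=\frac mj\,\mathrm E[S_j;J=j]\ge0.$$

Summing over $j\ge m$ and using $1+x\le e^x$, we get

$$\Pr[J\ge m]\le\mathrm E[1+\lambda S_m;\,J\ge m]\le\mathrm E\,e^{\lambda S_m}=(\mathrm E\,e^{\lambda V_1})^m.\qquad\square$$

#### 6.1.2 Theorem 1

*Proof.* We may assume $\beta\le1$. Put $m=\lfloor\alpha\rfloor+1$ and $\varepsilon=C/A$. By (2), $\sup z\ge C$ and $\inf z\le-C$, so $|z|\le A$ and $\varepsilon\le1/2$. Let $W_t=-z(Y_t)/A$ for $t<k^*$ and $W_t=z(Y_t)/A$ for $t\ge k^*$. Then

$$|W_t|\le1,\qquad \mathrm E\,W_t\le-\varepsilon.\tag{3}$$

Set $\rho=\sqrt{1-\varepsilon^2}$, and define $\lambda>0$ by $e^{\lambda}=(1+\varepsilon)/\rho$, so that $e^{-\lambda}=(1-\varepsilon)/\rho$. By convexity, $e^{\lambda w}\le(1+\varepsilon w)/\rho$ on $[-1,1]$. Thus (3) implies

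$$\mathrm E\,e^{\lambda W_t}\le(1-\varepsilon^2)/\rho=\rho.\tag{4}$$

The quantities $(\ell(k^*+j)-\ell(k^*))/A$ and $(\ell(k^*-j)-\ell(k^*))/A$ are the $j$-th partial sums of the two lists

$$(W_{k^*},W_{k^*+1},\dots,W_T)\qquad\text{and}\qquad(W_{k^*-1},W_{k^*-2},\dots,W_1).\tag{5}$$

Since $\ell(\hat k)\ge\ell(k^*)$, an error larger than $\alpha$ forces one of these lists to have a nonnegative partial sum of at least $m$ terms. Each list is i.i.d., so Lemma 1 and (4) give

$$\Pr[|\hat k-k^*|>\alpha]\le2\rho^m\le2e^{-\alpha\varepsilon^2/2}=\frac{3\beta}{16}<\beta.\qquad\square$$

### 6.2 Proof of Theorem 2

*Proof.* Keep the notation above. Now $|W_t|\le1$ and $\mathrm E[W_t\mid Y_{1-p:t-1}]\le-\varepsilon$.

Fix either list in (5). We may assume it has at least $m$ terms. For $w\in[-1,1]^T$, let $S_j(w)$ be the $j$-th partial sum of that list with $w$ in place of $W$. Define

$$G(w)=\lambda m\max_{j\ge m}\frac{S_j(w)}{j},\qquad F(w)=\max\{0,\,1+G(w)\}.$$

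The function $F$ is convex and nondecreasing in each coordinate, and $F\ge\mathbf 1_{\{G\ge0\}}$.

Let $\xi_1,\dots,\xi_T$ be i.i.d. $\pm1$ variables with mean $-\varepsilon$, independent of the data. Condition on $Y_{1-p:t-1}$ and $\xi_{t+1:T}$. The function $x\mapsto F(W_{1:t-1},x,\xi_{t+1:T})$ lies below its chord $a+bx$ on $[-1,1]$, and $b\ge0$. Its conditional mean is therefore at most $a-b\varepsilon$ at $x=W_t$, and exactly $a-b\varepsilon$ at $x=\xi_t$. Replacing $W_t$ by $\xi_t$ for $t=T,\dots,1$ in turn yields $\mathrm EF(W)\le\mathrm EF(\xi)$.

The signs satisfy (3), and hence (4). For any real $u$, Lemma 1 applied to the steps $\xi_t-u/(\lambda m)$ gives $\Pr[G(\xi)\ge u]\le e^{-u}\rho^m$. Therefore

$$\Pr[G(W)\ge0]\le\mathrm EF(\xi)=\int_{-1}^{\infty}\Pr[G(\xi)\ge u]\,du\le e\rho^m.$$

An error larger than $\alpha$ forces $G(W)\ge0$ for one of the two lists. Its probability is thus at most $2e\rho^m\le3e\beta/16<\beta$. □

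**Remark (indexing).** Equation (5) of Wu et al. (2024) labels a split by its last pre-change time, while their appendix uses its first post-change time. Both theorems also hold for $\hat k-1$ in place of $\hat k$. Using $m-1$ in place of $m$ costs a factor $1/\rho\le2/\sqrt3$, which leaves both bounds below $\beta$.

## 7 EXAMPLES ON THE DEFINITIONS OF A AND C

These examples are not used in the proofs. They show that the other readings of the original constants mentioned above give false statements. We write $\mathrm{Ber}$ for the Bernoulli distribution.

**Example 1.** The original statements print $A$ with a quotient of logarithms, and the main text uses the true models in it. Take independent data with

$$Q_0=\mathrm{Ber}(3/4),\quad Q_1=\mathrm{Ber}(1/4),\quad P_0=\mathrm{Ber}(1-\eta),\quad P_1=\mathrm{Ber}(\eta),$$

where $0<\eta<1/2$, and let $k^*+1$ be a candidate. If $Y_{k^*}=1$, then $\ell(k^*+1)>\ell(k^*)$. Hence $\Pr[\hat k\ne k^*]\ge1/4$, and no radius $\alpha<1$ is valid for $\beta=1/4$.

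If $A$ is computed from the true models, let $\eta\to0$. Then $A$ stays fixed and $C=\frac12\log\frac{1-\eta}{\eta}\to\infty$, so $\alpha\to0$.

If $A$ is the range of $\log P_0/\log P_1$, fix $\eta$. In all four models, append to each observation an independent label uniform on $N$ symbols. This changes neither $C$ nor $\ell$. As $N\to\infty$ the quotient tends uniformly to $1$, so again $\alpha\to0$.

**Example 2.** Let $Y_t=(H_t,X_t)$, where $H_t$ is a stationary chain on $\{0,1\}$ that flips with probability $\delta$ under both models. Given the past and $H_t=0$, let $X_t$ be $\mathrm{Ber}(1/2)$. Given the past and $H_t=1$, let it be $\mathrm{Ber}(3/4)$ before the change and $\mathrm{Ber}(1/4)$ after it. Take $P_i=Q_i$.

Here $A=2\log3$, and both divergences have stationary average $\frac14\log3$. With this value as $C$, the radius $\alpha$ does not depend on $\delta$. Set $\beta=1/5$, and fix $T$ large enough to allow two change points more than $2\alpha$ apart.

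The event $H_0=\dots=H_T=0$ has probability $\frac12(1-\delta)^T$, and on it the data have the same law under both change points. For one of the two, the estimator therefore errs by more than $\alpha$ with probability at least $\frac14(1-\delta)^T$. This exceeds $\beta$ when $\delta$ is small.
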